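# Prescribing the Marginals of Stochastic Differential Equations with Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many interacting particles on a torus that obey Newton's law, with or without Langevin friction and noise. We seek an external potential under which the position of a particle follows a prescribed smooth positive density. Suppose that the initial law is smooth, rapidly decaying in velocity, compatible with that density and Penrose stable, as it is for Maxwellian velocities. We show that a smooth potential then exists for a positive time and is unique up to a function of time. Analyticity is not needed. With Maxwellian initial velocities, positive friction and sufficiently small mass $m$, the potential exists on any given bounded time interval and is within $O(m)$ of its overdamped counterpart. For one particle in one dimension without friction, existence can fail when the initial law is unstable.

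## 1 Introduction

Many uses of stochastic differential equations (SDEs) begin with a curve of densities $p(x,t)$ and look for dynamics that follow it. Generative models [1] and annealed samplers are designed this way, as are finite-time protocols in stochastic thermodynamics [2]. Time-dependent density functional theory rests on the premise that such a curve is produced by exactly one external potential [3–5].

When the drift of $x$ can be chosen freely, the problem is linear. Duffield [6], extending the stationary recipe of [7], describes its solutions through one Poisson equation and two free matrix fields. He also proposes carrying this description to extended state spaces, such as that of underdamped Langevin dynamics.

Inertia changes the nature of the problem. One can prescribe a law for position and velocity together and apply [6], but the resulting force generally depends on the velocity. A trap or an electrostatic field supplies a force that depends only on position and time. The velocity distribution is then unknown, and the Poisson equation acquires a kinetic stress that depends on the whole history of the force. This term appears to lose a derivative, and the general existence results known to us for this situation assume analytic data [8, 9].

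Working on the torus with smooth, positive and compatible data, we prove the following.

- From a stable initial state, a unique smooth potential produces $p(x,t)$ for a positive time. This holds for any mass, any friction including zero, and any finite number of smoothly interacting particles (Theorem 1).
- From Maxwellian velocities, with positive friction and small mass, the potential exists throughout a given interval $[0,T]$ and converges to the overdamped potential (Theorem 2).
- The stability assumption cannot be removed (Theorem 3).

## 2 Prescribed Marginals with Inertia

Consider $N\ge1$ identical particles on the $d$-dimensional torus $\mathbb T$, with mass $m>0$ and friction $\gamma\ge0$:

$$
dx_i=v_i\,dt,\qquad m\,dv_i=\big[b_i(x_1,\dots,x_N,t)-\nabla V(x_i,t)-\gamma v_i\big]dt+\sqrt{2\gamma}\,dw_i. \tag{1}
$$

The forces $b_i$ are given and include any interaction. We say that $V$ *realises* $p$ if $x_1(t)$ has density $p(\cdot,t)$. We normalise $V(\cdot,t)$ to have mean zero.

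Given a phase-space density, let $g(x,\cdot)$ be the conditional density of $v_1$ given $x_1=x$, and let $\hat g(x,\eta)=\int e^{-\mathrm i\eta\cdot v}g(x,v)\,dv$. For $\operatorname{Re}\lambda\ge0$ and $k\in\mathbb R^d\setminus\{0\}$ define

$$
\mathcal D(x,\lambda,k)=(\lambda+|k|)^2\int_0^\infty t\,e^{-\lambda t}\,\hat g(x,tk)\,dt. \tag{2}
$$

We call the state *stable* if $\mathcal D$ never vanishes, and we call $\inf|\mathcal D|$ its *margin*. This is a condition of Penrose type [10]. It holds whenever each $g(x,\cdot)$ is Gaussian, and hence for Gibbs states (Appendix B).

> **Theorem 1.** Let $p$, $b$ and the initial density $f_0$ satisfy the smoothness, symmetry and compatibility assumptions (A1)–(A4) of Appendix B, and let $f_0$ be stable. There are $T_*\in(0,\infty]$ and a smooth potential $V$ on $\mathbb T\times[0,T_*)$ with the following properties.
>
> 1. $V$ realises $p$, and the law $f(t)$ of (1) is stable for $t<T_*$.
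> 2. Any smooth potential that realises $p$ from $f_0$ agrees with $V$ on their common time interval.
> 3. If $T_*<\infty$, then on $[0,T_*)$ either the margin of $f(t)$ is not bounded away from zero, or $\|\langle v\rangle^nf(t)\|_{H^n}$ is unbounded. Here $n$ depends only on $N$ and $d$.

*Proof.* See Appendix C. In outline, we apply $(\partial_t+\sqrt{-\Delta})^2$ to the constraint. Averaging over velocities recovers the lost derivative. The linearisation of the resulting equation is a causal operator with symbol $\mathcal D$, and inverting it gives a contraction. ∎

For light particles neither kind of breakdown occurs. We choose the unit of time so that $\gamma=1$.

> **Theorem 2.** Let $\gamma=1$ and $T<\infty$. Assume (A1), (A2) and $\partial_tp(\cdot,0)=0$. Let the initial positions have a smooth positive symmetric density $P_0$ with one-particle marginal $p(\cdot,0)$. Let the initial velocities be independent of the positions, with law $\mathcal N(0,m^{-1}I)$.
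>
> There is $m_0>0$ such that, for every $m<m_0$, exactly one smooth potential $V^m$ realises $p$ on $[0,T]$. For every $k$,
> $$\sup_{t\le T}\|V^m(\cdot,t)-V^0(\cdot,t)\|_{C^k}=O(m)\qquad(m\to0).$$
> Here $V^0$ is a smooth potential that realises $p$ for the overdamped system $dx_i=[b_i-\nabla V^0(x_i,t)]dt+\sqrt2\,dw_i$ started from $P_0$.

*Proof.* See Appendix D. An energy estimate, uniform in $m$, keeps the law close to Maxwellian, so part 3 of Theorem 1 applies. ∎

Without stability, even the constant curve may be impossible to follow.

> **Theorem 3.** Let $N=d=m=1$, $\gamma=0$, $b=0$ and $p\equiv1$. Let $g(v)$ be a Schwartz probability density for which $\lambda\mapsto\mathcal D(\lambda,1)$ has a simple zero with $\operatorname{Re}\lambda>0$. Arbitrarily close to $g$ in the Schwartz topology, there are initial densities satisfying (A3)–(A4) from which no smooth potential realises $p$ on any interval $[0,T]$, $T>0$.

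*Proof.* Let $\bar v$ be the mean of $g$. Choose a smooth nonconstant function $\theta(x)$, close to $1$, that is constant on an open interval $I$. Put
$$f_0(x,v)=\theta(x)^{-1}g\big(\bar v+(v-\bar v)/\theta(x)\big).$$
Its position density and current are constant, so (A4) holds.

Suppose that a smooth $V$ realises $p$. For $\operatorname{Im}\zeta>0$ set $G(x,t,\zeta)=\int f(x,v,t)(v-\zeta)^{-1}dv$. The kinetic equation gives
$$\partial_tG+\zeta\,\partial_xG-\partial_xV\,\partial_\zeta G=-\partial_xp=0.$$
Let $G_g$ be the same transform of $g$. Since $\mathcal D(\lambda,1)=-(\lambda+1)^2G_g'(\mathrm i\lambda)$, the function $G_g'$ has a simple zero $\zeta_0$ in the upper half-plane. By the implicit function theorem, $\partial_\zeta G$ has a smooth zero $\zeta(x,t)$ in the upper half-plane for $0\le t<\delta$, with $\zeta(x,0)=\bar v+\theta(x)(\zeta_0-\bar v)$.

The critical value $r(x,t)=G(x,t,\zeta(x,t))$ satisfies
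$$\partial_tr+\zeta\,\partial_xr=0,\qquad r(x,0)=G_g(\zeta_0)/\theta(x).$$
This is a Beltrami equation because $\operatorname{Im}\zeta>0$. Extend $r$ and $\zeta$ to $I\times(-\delta,0]$ by their values at $t=0$. We obtain a locally Lipschitz solution on the connected open set $(\mathbb T\times(0,\delta))\cup(I\times(-\delta,0])$ that is constant on an open subset.

By Stoilow factorisation [11], such a solution is locally a holomorphic function composed with a homeomorphism. It is therefore constant. But $\operatorname{Im}G_g(\zeta_0)>0$ and $\theta$ is not constant, a contradiction. ∎

An equal mixture of two narrow Gaussians centred at $\pm1$ satisfies the hypothesis. As their width tends to zero, $G_g'(\zeta)\to(1+\zeta^2)/(1-\zeta^2)^2$, which has a simple zero at $\mathrm i$.

## 3 Related Work

The closest existence results are analytic. Bossy, Fontbona, Jabin and Jabir [8] construct local analytic solutions of a one-dimensional Langevin model constrained to have a uniform position marginal. Le Bouëdec [9] inverts the potential–density map of the Vlasov–Poisson system in analytic spaces. In Theorem 1, stability takes the place of analyticity, and Theorem 3 shows that some such hypothesis is needed.

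The question of whether a density determines its potential goes back to Runge and Gross [3] for quantum systems. Chan and Finken [5] treated classical Hamiltonian systems. Both arguments compare Taylor coefficients in time. The use of force balance as an equation for the potential is due to van Leeuwen [4]. Rigorous results include uniqueness for overdamped particles [12] and the recent solution of the quantum inverse problem on the torus for sufficiently regular densities [13]. Prescribing the full phase-space density is a different problem, with obstructions for potential forces [14].

Our proof of Theorem 1 owes three tools to Han-Kwan and Rousset [15]: a velocity average that gains a full derivative, the straightening of characteristics, and the inversion of a Penrose symbol. In their limit equation the force is an explicit function of the density. Here it is a Lagrange multiplier, and the usual force-balance equation has a symbol that vanishes at $\lambda=0$ even for Maxwellians. We remove this degeneracy by changing the equation. We also work on a half-integer Sobolev scale, on which the top-order commutators can be treated as sources.

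The multiplier in Appendix D is a truncated form of the cross term of hypocoercivity [16], similar to the one used for averaging lemmas in [17]. The additional point is that it pairs with the unknown potential with a favourable sign. The quantity $r$ in Theorem 3 is a complex version of the Riemann invariants of the Benney equations [18]. Other forms of ill-posedness near unstable profiles are proved in [19, 20].

## 4 Some Corollaries

### 4.1 All Forces with Given Position Marginals

Take $N=1$. Every smooth force $F(x,t)$ splits uniquely as $-\nabla V+c$ with $\nabla\cdot(pc)=0$. On the torus, a divergence-free field is a constant vector plus the divergence of a skew-symmetric matrix field. Hence
$$F=-\nabla V+Q\nabla\log p+\nabla\cdot Q+h(t)/p,\qquad Q=-Q^\top .$$
Apply Theorem 1 with $b=c$. From a stable compatible state, each smooth choice of $(Q,h)$ determines exactly one $V$ for which $F$ produces $p$, on a time interval that depends on the choice. Every smooth force producing $p$ arises in this way. Thus the skew-symmetric freedom of [6] survives inertia, while the scalar part is now fixed by a nonlinear equation with memory.

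### 4.2 Classical Density Functional Theory

Start a smoothly interacting system from a Gibbs state and drive it with a smooth external potential. By Theorem 1, its one-particle density determines that potential for as long as the state remains stable. This includes potentials whose Taylor series in time agree at $t=0$.

Now apply Theorem 1 to the same density with $N=1$ and $b=0$, starting from the one-particle marginal of the Gibbs state. For a positive time, exactly one smooth potential makes non-interacting particles reproduce the interacting density. This is the classical Kohn–Sham potential.

### 4.3 The Kinetic Incompressible Euler Equation

Taking $N=m=1$, $\gamma=0$, $b=0$ and $p\equiv1$ gives
$$\partial_tf+v\cdot\nabla_xf-\nabla V\cdot\nabla_vf=0,\qquad\int f\,dv=1.$$
This is Brenier's kinetic form of the incompressible Euler equation [21]. In every dimension, it has a unique local smooth solution for each stable Schwartz initial density with unit position density and divergence-free current. We know of no earlier result of this generality outside analytic classes.

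### 4.4 Exact Sampling in Finite Time

Join two smooth positive densities $p_0$ and $\pi$ on $\mathbb T$ by a smooth positive curve on $[0,T]$ with $\partial_tp(\cdot,0)=0$. By Theorem 2, a potential steers a sufficiently light Langevin particle, started with Maxwellian velocity, so that its position at time $T$ has law exactly $\pi$. The bias caused by inertia is removed by an $O(m)$ change in the overdamped potential.

## 5 Discussion

With inertia, whether a curve of marginals can be followed depends on the velocity distribution, which the marginals do not show. A stable distribution allows every smooth positive compatible curve to be followed for some time, by a unique potential. A two-stream distribution can rule out even the constant curve.

Our constants depend on $N$, and we have not treated confining densities on $\mathbb R^d$. We also do not know whether a fast protocol started in equilibrium can always be continued once stability is lost. The proof is constructive, and iteration (14) may be a useful starting point for computing protocols.

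## Appendix A: Notation

- $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ carries normalised Lebesgue measure. A point of $\mathbb T^N\times\mathbb R^{Nd}$ is $z=(x,v)$. We write $\langle v\rangle=(1+|v|^2)^{1/2}$ and $\Lambda=\sqrt{-\Delta}$.
- For a function $V$ on $\mathbb T$, we write $\mathbf V(x)=\sum_iV(x_i)$.
- $|V|_{\sigma,t}$ is the norm of $L^2(0,t;H^\sigma(\mathbb T))$, and $|V|_\sigma=|V|_{\sigma,T}$.
- In Appendix C, $\|f\|_s=\|\langle v\rangle^rf\|_{H^s}$ with $r=Nd+6$.
- $[u]_\varphi(x_1)=\int\varphi u\,dv\,dx_2\cdots dx_N$. The moments $\rho[u]$, $j[u]$, $\Pi[u]$, $B[u]$ correspond to $\varphi=1$, $v_1$, $v_1\otimes v_1$, $b_1$.
- An operator has *order $n$* if it is bounded from $H^{\sigma+n}$ to $H^\sigma$ for all $\sigma$.

## Appendix B: Assumptions

- **(A1)** $p$ is smooth and positive on $\mathbb T\times[0,\infty)$, with $\int p\,dx=1$.
- **(A2)** $b=(b_1,\dots,b_N)$ is smooth and equivariant under permutations of the particles.
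- **(A3)** $f_0$ is a permutation-symmetric Schwartz probability density.
- **(A4)** $\rho[f_0]=p(\cdot,0)$ and $\nabla\cdot j[f_0]=-\partial_tp(\cdot,0)$.

Condition (A4) is necessary for any potential to realise $p$.

We check that Gaussian conditional velocities are stable. After an imaginary shift and a positive rescaling of $\lambda$, the integral in (2) is a positive multiple of $\int_0^\infty te^{-\lambda t-t^2/2}dt$. For $\operatorname{Re}\lambda>0$ this equals $\mathbb E[Y^2/(\lambda^2+Y^2)]$ with $Y$ standard normal, which is either positive or non-real. At $\lambda=\mathrm iy$ its imaginary part is $-\sqrt{\pi/2}\,ye^{-y^2/2}$, and at $\lambda=0$ it equals $1$.

## Appendix C: Proof of Theorem 1

Rescaling time and velocity reduces to $m=1$ and preserves stability. The law $f^V$ of (1) solves $\mathcal L_Vf=0$, where
$$\mathcal L_Vf=\partial_tf+v\cdot\nabla_xf+(b-\nabla\mathbf V)\cdot\nabla_vf-\gamma\nabla_v\cdot(\nabla_vf+vf).$$
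If $|V|_\sigma<\infty$ for all $\sigma$, the standard weighted energy estimates for this linear equation show that $f^V$ is continuous in time with Schwartz values.

Throughout, $T\le1$ and $p_0=p(\cdot,0)$. Constants $C$ depend on $N,d,\gamma,p,b$, on the margin of $f_0$ and on finitely many of its Schwartz seminorms, but not on $T$. Constants $C_s$ and $C_\sigma$ may also depend on their index and on further seminorms.

### C.1 An Equation for the Potential

The moments of $f^V$ satisfy
$$\partial_t\rho+\nabla\cdot j=0,\qquad\partial_tj+\nabla\cdot\Pi=B-\rho\nabla V-\gamma j.$$
Therefore $(\partial_t+\Lambda)^2\rho=\nabla\cdot(\rho\nabla V)+\mathcal Mf^V$, where
$$\mathcal Mf=\nabla\nabla:\Pi-2\Lambda\nabla\cdot j+\Lambda^2\rho+\nabla\cdot(\gamma j-B).$$
Let $E=\nabla\cdot(p\nabla\,\cdot\,)$, inverted on functions of mean zero. Put $\mathcal S=E^{-1}\mathcal M$ and $\Psi=E^{-1}(\partial_t+\Lambda)^2p$. A mean-zero potential realises $p$ if and only if
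$$V+\mathcal Sf^V=\Psi. \tag{3}$$

Necessity is immediate. Conversely, (3) implies that $e=\rho-p$ solves $(\partial_t+\Lambda)^2e=\nabla\cdot(e\nabla V)$, with zero Cauchy data by (A4). Thus
$$e(t)=\int_0^t(t-\tau)\exp(-(t-\tau)\Lambda)\,\nabla\cdot(e\nabla V)(\tau)\,d\tau.$$
The operators $t\exp(-t\Lambda)\nabla\cdot$ are uniformly bounded on $L^2$, so $e=0$ by Gronwall's lemma.

Since $\Delta(pW)=EW+\nabla\cdot(W\nabla p)$, the operator $E^{-1}-p^{-1}\Delta^{-1}$ has order $-3$. Hence $\mathcal Su$ is a sum of operators of order $0$ applied to $\rho[u],j[u],\Pi[u],B[u]$. Up to operators of order $-1$ applied to these moments, it equals
$$p^{-1}\Delta^{-1}\big(\nabla\nabla:\Pi[u]-2\Lambda\nabla\cdot j[u]+\Lambda^2\rho[u]\big). \tag{4}$$

### C.2 The Model Operator

We use one elementary estimate repeatedly. Suppose that an operator $A$ satisfies
$$|\widehat{AG}(k,t)|\le\sum_l\langle k-l\rangle^{-n}\int_0^t\langle(t-\tau)k\rangle^{-2}|\hat G(l,\tau)|\,d\tau. \tag{5}$$
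The time kernel has integral at most $C\min(T,\langle k\rangle^{-1})$. For $n\ge d+1+|\sigma|$, Young's inequality gives
$$|AG|_{\sigma+\theta}\le C_\sigma T^{1-\theta}|G|_\sigma,\qquad0\le\theta\le1. \tag{6}$$

Let $g$ be the conditional velocity density of $f_0$. Put $\kappa(x,t,0)=0$ and, for $k\ne0$,
$$\kappa(x,t,k)=-\int e^{-\mathrm itk\cdot v}\Big(1-\frac{\mathrm ik\cdot v}{|k|}\Big)^2\,\mathrm ik\cdot\nabla_vg(x,v)\,dv.$$
Define
$$\widehat{\mathcal KW}(k,t)=\int_0^t\!\!\int e^{-\mathrm ik\cdot x}\kappa(x,t-\tau,k)W(x,\tau)\,dx\,d\tau,\qquad K=p_0^{-1}\mathcal Kp_0.$$
Every $x$-derivative of $\kappa$ is $O(|k|\langle tk\rangle^{-2})$. So $\langle\Lambda\rangle^{-1}\mathcal K$ satisfies (5), up to a constant, for every $n$. The Leibniz rule and (6) with $\theta=1/2$ give
$$|[\partial^\alpha,K]W|_{1/2,t}\le C_s\sqrt t\,|W|_{s,t},\qquad|\alpha|=s. \tag{7}$$

**Lemma 1.** For every $\sigma$, the operator $I+K$ has a causal inverse on $L^2(0,T;H^\sigma)$, bounded uniformly in $T\le1$.

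*Proof.* For $\operatorname{Re}\lambda>0$, integration by parts in $v$ gives
$$1+\int_0^\infty e^{-\lambda t}\kappa\,dt=(\lambda+|k|)^2\int\frac{g(x,v)\,dv}{(\lambda+\mathrm ik\cdot v)^2}=\mathcal D(x,\lambda,k). \tag{8}$$
The outer equality extends to $\operatorname{Re}\lambda=0$ by continuity.

The function $\mathcal D$ is homogeneous of degree zero in $(\lambda,k)$. An integration by parts in $t$ in (8) shows that $\mathcal D=1+O(|k|/|\lambda|)$, and we set $\mathcal D=1$ at $k=0$. By compactness, a stable state has positive margin. Formula (8) also shows that $\mathcal D$ depends continuously, in the supremum norm, on $\langle v\rangle^2g\in L^\infty_xW^{3,1}_v$. In particular, stability is an open condition.

For $q=0,1$, the $k$-derivatives of order $q$ of the integral in (2) are $O(|k|^{-2-q})$ by direct estimation. They are also $O(|\lambda|^{-2-q})$, by $q+2$ integrations by parts in $t$. The same holds after any number of $x$-derivatives. Thus all $x$-derivatives of $\mathcal D$ and of $\beta=1/\mathcal D$ are bounded, and are Lipschitz in $k$ with constant $O(1/|\lambda|)$.

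The Laplace transform of $I+\mathcal K$ is $\operatorname{Op}\mathcal D=\sum_l\mathcal D_l(\lambda,\xi)e^{\mathrm il\cdot x}$, where $\xi=-\mathrm i\nabla$ and subscripts denote Fourier coefficients in $x$. We have
$$\operatorname{Op}\mathcal D\,\operatorname{Op}\beta-I=\sum_{l,l'}\mathcal D_l(\lambda,\xi)\big[\beta_{l'}(\lambda,\xi-l)-\beta_{l'}(\lambda,\xi)\big]e^{\mathrm i(l+l')\cdot x}.$$
This has norm $O(1/|\lambda|)$ on $H^\sigma$, and the same holds for the product in the other order. So $\operatorname{Op}\mathcal D$ has a bounded holomorphic inverse on a half-plane $\operatorname{Re}\lambda\ge\lambda_\sigma$.

By the Paley–Wiener theorem, $I+\mathcal K$ has a bounded causal inverse on $e^{\lambda_\sigma t}L^2(0,\infty;H^\sigma)$. Restrict to $(0,T)$ and conjugate by $p_0$. ∎

### C.3 Averaging Along Trajectories

Put $y_s^V(t)=\sum_{|\alpha|=s}|\partial^\alpha V|^2_{1/2,t}$. Let $\mathfrak B$ be the set of $V$ with all norms $|V|_\sigma$ finite, $|V|_{1/2}\le1$ and $y^V_{s_0}(T)\le1$.

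Set $\ell=2d+4$. Fix $s_0=s_0(N,d)$ so large that, for $V\in\mathfrak B$ and $|\alpha|\le\ell+2$,
$$\int_0^T\|\nabla V\|_{C^{\ell+1}}dt\le C\sqrt T,\qquad|\partial_z^\alpha(f^V-f_0)|\le C\sqrt T\langle v\rangle^{-3r}. \tag{9}$$
The first bound is Sobolev embedding. For the second, weighted energy estimates and Sobolev embedding bound the derivatives of $f^V$ up to order $\ell+4$, and we then integrate the equation in time.

Call a pair $(\varphi,\psi)$ of functions of $(z,t)$ *admissible* if:

- their $z$-derivatives up to order $\ell+1$ are $O(\langle v\rangle^2)$ and $O(\langle v\rangle^{-Nd-4})$ respectively;
- the same bounds, multiplied by $\sqrt T$, hold for $\varphi(t)-\varphi(0)$ and $\psi(t)-\psi(0)$.

For an amplitude $a(x,v,\tau,t)$ with $(x,v)\in\mathbb T\times\mathbb R^d$, define $A_a$ by
$$\iint H\,A_aG\,dx\,dt=\iint_{\tau<t}\iint G(x,\tau)\,H(x+(t-\tau)v,t)\,a\,dx\,dv\,d\tau\,dt.$$
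Expanding $G$ and $H$ in Fourier series shows that $A_a$ satisfies (5) with $n=d+2$, up to the factor $C\sup_{\tau,t}\|a\|_{W^{\ell,1}}$.

**Lemma 2.** Let $T$ be small, $V\in\mathfrak B$ and $(\varphi,\psi)$ admissible. Suppose that $\mathcal L_Vu=G(x_i,t)\psi$ and $u(0)=0$. Let $a_0(x_1,v_1)$ be the integral of $\varphi(0)\psi(0)$ over the variables of the other particles. Then
$$\big|[u]_\varphi-\delta_{i1}A_{a_0}G\big|_{1/2}\le C\sqrt T\,|G|_{-1/2}.$$
In particular, $|[u]_\varphi|_{1/2}\le C|G|_{-1/2}$.

*Proof.* Let $Z$ be the solution of (1) at time $t$, started from $z$ at time $\tau$, and let $X_1$ be its first position. Duhamel's formula gives
$$\iint H\,[u]_\varphi=\iint_{\tau<t}\mathbb E\int G(x_i,\tau)H(X_1,t)\,\psi(z,\tau)\varphi(Z,t)\,dz\,d\tau\,dt. \tag{10}$$
The noise is additive. By (9) and the variational equations, the $z$-derivatives of $Z-z$ of orders $1$ to $\ell+1$ are therefore $O(\sqrt T)$, with deterministic constants. Also
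$$|Z-z|\le C(\sqrt T+\Xi+T|v|),\qquad\Xi=\sup_{t\le T}|w(t)|.$$

Suppose $i=1$. Let $z'$ be $z$ with $v_1$ replaced by the average velocity $v_1'$ of particle 1 over $[\tau,t]$, so that $X_1=x_1+(t-\tau)v_1'$. The difference $z'-z$ obeys the same bounds as $Z-z$. For small $T$, the map $z\mapsto z'$ is thus a diffeomorphism. Changing variables in (10) gives $[u]_\varphi=A_aG$, where $a$ is
$$\mathbb E\big[\psi(z,\tau)\,\varphi(Z,t)\,|\det\partial z/\partial z'|\big]$$
integrated over the other particles.

Compare the expression in brackets with $\psi(z',0)\varphi(z',0)$. By the chain rule and the mean value theorem, their $z'$-derivatives up to order $\ell$ differ by at most
$$C(\sqrt T+\Xi)(1+\Xi)^C\langle v'\rangle^{-Nd-1}.$$
Taking expectations gives $\|a-a_0\|_{W^{\ell,1}}\le C\sqrt T$. Now apply (6) with $\theta=1$.

If $i\ne1$, change variables from $x_1$ to $X_1$ instead. Then (10) has a kernel in $(x_i,X_1)$ that is bounded in $W^{\ell,1}(\mathbb T\times\mathbb T)$. Its Fourier coefficients are $O(\langle k\rangle^{-d-2}\langle l\rangle^{-d-2})$, so the operator has norm $O(T)$. ∎

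**Lemma 3.** Let $T$ be small, $V\in\mathfrak B$ and $u(0)=0$.

(a) If $\mathcal L_Vu=G(x_i,t)\cdot\nabla_{v_i}f^V$, then $\|u(t)\|_0\le C|G|_{-1/2,t}$.

(b) If $\mathcal L_Vu=R$, then $\|u(t)\|_0+|\mathcal Su|_{1/2,t}\le C\int_0^t\|R\|_0$.

*Proof.* (a) Relabel so that $i=1$. With $\varphi=\langle v\rangle^{2r}\nabla_{v_1}f^V$, the energy inequality reads
$$\tfrac{d}{dt}\|u\|_0^2\le C(1+\|\nabla V\|_\infty)\|u\|_0^2+2\int G\cdot[u]_\varphi\,dx_1.$$
By Lemma 2, the time integral of the last term is at most $C|G|^2_{-1/2,t}$. Gronwall's lemma concludes.

(b) The bound on $\|u\|_0$ is the energy inequality. For the second bound, let $\varphi$ be one of the four moment weights and $H$ a smooth test function. Solve $\mathcal L_V^*\chi=H(x_1,\cdot)\varphi$ backwards from $\chi(t)=0$.

The energy inequality for $\|\langle v\rangle^{-r}\chi(\tau)\|_{L^2}^2$ has the source term
$$2\int_\tau^t\!\!\int H\varphi\langle v\rangle^{-2r}\chi.$$
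This is twice the form (10) with $G=H\mathbf 1_{[\tau,t]}$ and $\psi=\varphi\langle v\rangle^{-2r}$. Lemma 2 and Gronwall's lemma give $\|\langle v\rangle^{-r}\chi\|_{L^2}\le C|H|_{-1/2,t}$. Since $\iint H[u]_\varphi=\iint R\chi$, the claim follows by duality. ∎

**Lemma 4.** Let $T$ be small and $V,V'\in\mathfrak B$. If $\mathcal L_Vu=\nabla W(x_i,t)\cdot\nabla_{v_i}f^{V'}$ and $u(0)=0$, then
$$|\mathcal Su-\delta_{i1}KW|_{1/2,t}\le C\sqrt T\,|W|_{1/2,t}.$$

*Proof.* Lemma 2 settles the case $i\ne1$. For $i=1$, it replaces each moment of $u$ by $A_{a_0}\nabla W$, with an error of the stated size. By (6) with $\theta=0$, the parts of $\mathcal S$ of order $-1$ then contribute $O(T)|W|_{1/2}$. So does the replacement of $p$ by $p_0$ in (4).

What remains is (4) evaluated on the solution of one-particle free transport with source
$$\nabla W\cdot p_0\nabla_vg=\nabla_x\cdot(p_0W\nabla_vg)-W\,\nabla_x\cdot(p_0\nabla_vg).$$
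The second term contributes $O(T)|W|_{1/2}$, again by (6). At frequency $k$, the operator following $p^{-1}$ in (4) integrates against $-(1-\mathrm ik\cdot v/|k|)^2$. The first term therefore contributes exactly $KW$. ∎

### C.4 Nonlinear Estimates

For $V,V'\in\mathfrak B$ we have $\mathcal L_V(f^V-f^{V'})=\nabla(\mathbf V-\mathbf V')\cdot\nabla_vf^{V'}$. Lemma 4 gives
$$|\mathcal Sf^V-\mathcal Sf^{V'}-K(V-V')|_{1/2}\le C\sqrt T\,|V-V'|_{1/2}. \tag{11}$$

Next fix an integer $s\ge s_0$, and write $f=f^V$ and $y=y_s^V$. Call a derivative $\partial_z^\alpha$ *critical* if it consists of exactly $s$ derivatives in a single position $x_i$. For $|\alpha|\le s$,
$$\mathcal L_V\partial^\alpha(f-f_0)=\mathbf 1_{\rm critical}\,\nabla\partial^\alpha V(x_i)\cdot\nabla_{v_i}f+R_\alpha,$$
where
$$\|R_\alpha\|_0\le C_s\big[(1+\|V\|_{H^{d+2}})(1+\|f\|_s)+\|V\|_{H^s}\big]. \tag{12}$$
To verify (12), note that each remaining commutator term involving $V$ has between $2$ and $s$ derivatives on $V$, and at most $s+2$ derivatives in total. If $k$ and $\xi$ are the frequencies of $V$ and $\langle v\rangle^rf$, its symbol is at most $|k|^2\langle\xi\rangle^s+|k|^s\langle\xi\rangle^2$. Young's inequality bounds the term by
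$$C_s\big(\|V\|_{H^{d+2}}\|f\|_s+\|V\|_{H^s}\|f\|_{d+2}\big),$$
and $\|f\|_{d+2}\le C$ by (9). The other commutators and the term $\mathcal L_V\partial^\alpha f_0$ satisfy (12) directly.

Lemma 3, (12) and Gronwall's lemma now give $\|f(t)\|_s^2\le C_s(1+y(t))$. By Cauchy–Schwarz,
$$\Big(\int_0^t\|R_\alpha\|_0\Big)^2\le C_s\int_0^t(1+y)+C_s\,t\,|V|_{s,t}^2.$$
For $|\alpha|=s$, commuting derivatives through $E^{-1}$ and $b_1$ gives
$$\|\partial^\alpha\mathcal Sf-\mathcal S\partial_{x_1}^\alpha(f-f_0)\|_{H^{1/2}}\le C_s(1+\|f\|_s).$$
Apply Lemma 4 with $W=\partial^\alpha V$ to the critical source, and Lemma 3(b) to $R_\alpha$. We obtain
$$\sum_{|\alpha|=s}|\partial^\alpha\mathcal Sf^V-K\partial^\alpha V|^2_{1/2,t}\le CT\,y(t)+C_s\,t\,|V|^2_{s,t}+C_s\int_0^t(1+y). \tag{13}$$
The first constant does not depend on $s$.

### C.5 Existence, Uniqueness and Continuation

Set $V_0=0$ and define
$$(I+K)V_{n+1}=KV_n-\mathcal Sf^{V_n}+\Psi. \tag{14}$$
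By Lemma 1, all norms $|V_n|_\sigma$ are finite and $|V_1|_{1/2}\le C\sqrt T$.

Suppose that $V_0,\dots,V_n\in\mathfrak B$. For small $T$, (11) shows that successive differences contract by a factor $1/2$ in $|\cdot|_{1/2}$. Hence $|V_{n+1}|_{1/2}\le2|V_1|_{1/2}\le1$.

Differentiating (14) gives
$$(I+K)\partial^\alpha V_{n+1}=\big(K\partial^\alpha V_n-\partial^\alpha\mathcal Sf^{V_n}\big)+[\partial^\alpha,K](V_n-V_{n+1})+\partial^\alpha\Psi.$$
Use Lemma 1 with $\sigma=1/2$, together with (7) and (13). The intermediate norms are handled by interpolation: if $|V|_{1/2}\le1$, then $|V|^2_{s,t}\le\theta y_s^V(t)+C_{s,\theta}$ for every $\theta>0$. For $T$ small independently of $s$, we find
$$y_s^{V_{n+1}}(t)\le\tfrac12y_s^{V_n}(t)+C_s\int_0^t(1+y_s^{V_n}). \tag{15}$$

Take $s=s_0$ and require $2C_{s_0}T\le1/2$. Then $V_{n+1}\in\mathfrak B$, which closes the induction. For every $s\ge s_0$, induction in (15) now gives $1+y_s^{V_n}(t)\le e^{2C_st}$ on the same interval.

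By interpolation, $V_n$ converges in every norm $|\cdot|_\sigma$, and the limit solves (3). Equation (3) makes $V$ continuous in time with values in $C^\infty$. Using the kinetic equation and (3) alternately shows that $V$ is smooth in time. The state remains stable for a positive time because stability is open.

Any two smooth solutions lie in $\mathfrak B$ when $T$ is small enough, and then coincide by (11) and Lemma 1. At any later time, a solution satisfies (A3) and (A4), so the argument can be restarted wherever the state is stable. This gives a maximal stable solution, and proves parts 1 and 2.

Finally, the existence time depends on the initial state only through its margin and finitely many seminorms, whose order is determined by $N$ and $d$. If these stay controlled as $t\uparrow T_*<\infty$, restarting near $T_*$ extends the solution past $T_*$. The state at $T_*$ is stable by continuity of the margin, which contradicts maximality. This proves part 3. ∎

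## Appendix D: Proof of Theorem 2

### D.1 The Overdamped Potential

For a density $P$ on $\mathbb T^N$, write $B[P]=\int b_1P\,dx_2\cdots dx_N$. Consider
$$\partial_tP+\nabla\cdot J=0,\qquad J=F^0P-\nabla P,\qquad F^0=b-\nabla\mathbf V^0,$$
$$V^0=E^{-1}\big(\partial_tp-\Delta p+\nabla\cdot B[P]\big).$$
The map $P\mapsto\nabla V^0$ is affine and of order zero. This is therefore a semilinear heat equation, with a local smooth, positive, symmetric solution starting from $P_0$.

The difference $e$ between its one-particle marginal and $p$ solves $\partial_te=\Delta e+\nabla\cdot(e\nabla V^0)$, so $e=0$. Consequently $|B[P]|\le Cp$, and elliptic estimates bound $\nabla V^0$ in every $L^q$ with $q<\infty$.

Taking $q>Nd$ in Duhamel's formula bounds $P$ first in $L^\infty$ and then in a Hölder space. Schauder estimates for $E$ and heat smoothing then bound all higher derivatives in turn. The solution is thus smooth and positive on $[0,T]$.

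### D.2 The Remainder

Put $\varepsilon=\sqrt m$ and rescale velocities so that their initial density is the standard Gaussian $M$. In this appendix, norms and inner products are those of $L^2(M\,dv\,dx)$, and moments are taken against $M$. Constants may depend on $T$ but not on $\varepsilon$.

Write $a=\nabla_v$, $a^*=v-\nabla_v$, $\mathcal N=a^*\cdot a$, and
$$\mathcal T=v\cdot\nabla_x-F^0\cdot a^*=a\cdot\nabla_x+a^*\cdot(\nabla_x-F^0).$$
Let $V$ be the potential of Theorem 1 and put $W=V-V^0$. For $t\le T$ with $t<T_*$, the function $q=f/M$ solves
$$\partial_tq+\varepsilon^{-1}(\mathcal Tq+\nabla\mathbf W\cdot a^*q)+\varepsilon^{-2}\mathcal Nq=0.$$
All its derivatives lie in $L^2(M)$, by the energy estimates for this linear equation with smooth $W$.

Write $q=P+\varepsilon q_1+\varepsilon^2q_2+u$, where
$$q_1=v\cdot\big(J-e^{-t/\varepsilon^2}J(0)\big),\qquad q_2=-\tfrac12a^*\cdot(\nabla_x-F^0)(v\cdot J).$$
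Put $h=(q-P)/\varepsilon$. We have $\mathcal TP=-v\cdot J$, $\mathcal T(v\cdot J)=\nabla\cdot J-2q_2$ and $\mathcal Nq_2=2q_2$. Hence
$$\partial_tu+\varepsilon^{-1}\mathcal Tu+\varepsilon^{-2}\mathcal Nu=-\nabla\mathbf W\cdot(\varepsilon^{-1}Pv+a^*h)-\varepsilon r_1+e^{-t/\varepsilon^2}r_2, \tag{16}$$
with $u(0)=-\varepsilon^2q_2(0)$ and
$$r_1=v\cdot\partial_tJ+\mathcal Tq_2+\varepsilon\partial_tq_2,\qquad r_2=\mathcal T(v\cdot J(0)).$$
Both are polynomials in $v$ whose coefficients have bounded $x$-derivatives. The first has Gaussian mean zero, and the second is even in $v$.

Both systems realise $p$, and $\partial_tp(\cdot,0)=0$. It follows that
$$\rho[u]=\rho[h]=0,\qquad\nabla\cdot j[u]=0. \tag{17}$$
Taking the divergence of the $v_1$-moment of (16) then gives
$$\nabla\cdot(p\nabla W)=-\nabla\nabla:\Pi[u]+\nabla\cdot B[u]-\varepsilon^2\nabla\cdot j[r_1]. \tag{18}$$

### D.3 The Energy Estimate

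Fix $s\ge2Nd+6$, at least as large as the index $n$ of Theorem 1. For $|\alpha|+|\beta|\le s$ let $U=U_{\alpha\beta}=P^{-1/2}\partial_x^\alpha a^\beta u$, and put
$$\delta^2=\sum\|U\|^2+\varepsilon^4,\qquad\Gamma=\sum\|aU\|^2.$$
We work on an interval on which $\delta\le\varepsilon$. There, $h$ and its derivatives up to order $s$ are bounded in $L^2$. By (18), $\|W\|_{H^s}\le C\delta$.

As before, call $U$ *critical* if $\beta=0$ and $\partial^\alpha$ consists of $s$ derivatives in one position $x_i$. Write $W_\alpha=\partial^\alpha W$. Differentiating (16) gives
$$\partial_tU+\varepsilon^{-1}v\cdot\nabla_xU+\varepsilon^{-2}(\mathcal N+|\beta|)U=-\mathbf 1_{\rm critical}\nabla W_\alpha(x_i)\cdot\big(\varepsilon^{-1}P^{1/2}v_i+P^{-1/2}a_i^*h\big)+S, \tag{19}$$
where $S=S_0+\varepsilon^{-1}a^*\cdot S_1+\varepsilon^{-1}S_2$. The three parts are as follows.

- $S_0$ contains $r_2$, the time derivative of the weight, and the term $\varepsilon^{-1}\nabla\log P\cdot aU$. Thus $\|S_0\|\le C(\delta+e^{-t/\varepsilon^2}+\varepsilon^{-1}\Gamma^{1/2})$.
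- $S_1$ contains the terms from $F^0$ and $r_1$, the remaining derivative of the weight, and the terms with at most $s$ derivatives on $W$. Thus $\|S_1\|\le C\delta$.
- $S_2$ contains the commutators of $a^\beta$ with $v$ and $a^*$. It satisfies $\|S_2\|\le C\delta$ and vanishes if $\beta=0$. If $\beta\ne0$, then $\|U\|\le\Gamma^{1/2}$.

For critical $U$, set $\xi=-\mathrm i\nabla_{x_i}$ and $\eta=-\mathrm i(\nabla_{v_i}-v_i/2)$. Multiplication by $M^{1/2}$ identifies $\eta$ with $-\mathrm i\nabla_{v_i}$ on $L^2(dv)$. Define
$$\|U\|_*=\|\langle\xi\rangle^{1/2}\langle\eta\rangle^{-3/2}U\|,\qquad Z^2=\sum_{\rm critical}\|U\|_*^2.$$
Equation (18) gives
$$\|W\|_{H^{s+1/2}}\le C(Z+\delta). \tag{20}$$
By Sobolev embedding, $\langle\eta\rangle^{3/2}a_i^*h$ is bounded and Lipschitz in $x$ with values in $L^2(M\,dv)$. Duality between $H^{-1/2}$ and $H^{1/2}$ in $x_i$ therefore yields
$$|\langle\nabla W_\alpha\cdot P^{-1/2}a_i^*h,U\rangle|\le C(Z+\delta)\|U\|_*. \tag{21}$$

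Pair (19) with $U$. The singular critical term is a multiple of $\int\nabla W_\alpha\cdot\partial^\alpha j[u]$, which vanishes by (17). Summing gives
$$\frac d{dt}\delta^2+2\varepsilon^{-2}\Gamma\le CZ^2+C\mathcal R,\qquad\mathcal R=\delta^2+e^{-t/\varepsilon^2}\delta+\varepsilon^{-1}\delta\,\Gamma^{1/2}. \tag{22}$$

### D.4 Recovering the Half Derivative

It remains to control $Z$. For $R\ge1$ and critical $U$, define the self-adjoint operator
$$\mathcal Q=\frac{\xi}{\langle\xi\rangle}\cdot\mu(\eta),\qquad\mu(\eta)=\frac{\eta}{\langle\eta/R\rangle}.$$
Both $\mathcal Q$ and $[a,\mathcal Q]$ are bounded on $L^2$, and $\mathcal Q$ is bounded for $\|\cdot\|_*$, with constants $C_R$. We compute $\varepsilon\frac d{dt}\langle\mathcal QU,U\rangle$ from (19), term by term. Constants written $C$ do not depend on $R$.

*Transport.* We have $\mathrm i[v_i,\mu(\eta)]=-\nabla\mu(\eta)$ and $\nabla\mu\ge\langle\eta\rangle^{-3}I$. The contribution is at most $-\|U\|_*^2+\|U\|^2$.

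*The singular critical term.* This contributes $-2\operatorname{Re}\langle\mathcal Q(P^{1/2}v_i\cdot\nabla W_\alpha),U\rangle$. Commuting $P^{1/2}$ through $\xi/\langle\xi\rangle$ costs $C_R\delta^2$, because the commutator has order $-1$.

Next, $|\mu(\eta)-\eta|\le R^{-2}|\eta|^3$, and $\mu(\eta)$ acts here on the fixed function $v_i$. By (20), replacing $\mu(\eta)$ with $\eta$ costs at most $CR^{-2}(Z+\delta)Z$.

In the components of particle $i$ we have $\mathrm i\eta_jv_l=\delta_{jl}-v_jv_l/2$. Using $\rho[u]=0$ and then (18), the remaining expression is
$$-\big\langle\langle\xi\rangle^{-1}W_\alpha,\nabla\nabla:\partial^\alpha\Pi[u]\big\rangle=\big\langle\langle\xi\rangle^{-1}W_\alpha,\Delta(pW_\alpha)\big\rangle+O(\delta^2).$$
Since $[\langle\xi\rangle,\sqrt p\,]$ is bounded on $L^2$, this equals
$$-\|\sqrt p\,W_\alpha\|^2_{H^{1/2}}+O(\delta^2)\le C\delta^2.$$

*The other terms.* The estimate (21), with $\mathcal QU$ in place of $U$, bounds the term in $h$ by $C_R\varepsilon(Z+\delta)Z$. The term in $\mathcal N$ is at most $C_R\varepsilon^{-1}(\Gamma+\delta\Gamma^{1/2})$. The term in $S$ is at most $C_R\mathcal R$.

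Fix $R$ large and then take $\varepsilon$ small. Summing over critical $U$ gives
$$\varepsilon\frac d{dt}\sum\langle\mathcal QU,U\rangle\le-\tfrac12Z^2+C_R(\mathcal R+\varepsilon^{-1}\Gamma). \tag{23}$$

### D.5 Conclusion

Let $A$ be twice the coefficient of $Z^2$ in (22), and put
$$\mathcal E=\delta^2+A\varepsilon\sum_{\rm critical}\langle\mathcal QU,U\rangle.$$
For small $\varepsilon$, $\mathcal E$ is comparable to $\delta^2$. Add $A$ times (23) to (22). The terms in $Z^2$ cancel. By Young's inequality, the terms in $\Gamma$ are absorbed by $2\varepsilon^{-2}\Gamma$ at the cost of $C\delta^2$. Hence
$$\mathcal E'\le C\mathcal E+Ce^{-t/\varepsilon^2}\mathcal E^{1/2},\qquad\mathcal E(0)\le C\varepsilon^4.$$
Gronwall's lemma gives $\delta\le C\varepsilon^2$. For small $\varepsilon$ this improves the assumption $\delta\le\varepsilon$, so by continuity it holds for all $t\le T$ with $t<T_*$.

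The weighted Sobolev norm in part 3 of Theorem 1 is therefore bounded. The conditional velocity density is within $O(\varepsilon)$ of the standard Gaussian in the norm used after (8), so the margin is bounded below. Thus $T_*>T$, and uniqueness on $[0,T]$ follows from part 2.

Finally, $\|V-V^0\|_{H^s}\le C\delta\le Cm$. Since $s$ can be taken arbitrarily large, the convergence holds in every $C^k$. ∎
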